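# The Number of Terms in Sparse Signomial Classification and Regression: A Polylogarithmic Law for Noisy Data in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse signomial classification and regression (SSCR) fits a signomial to $N$ observations by an $\ell_1$-regularized linear program. Its solution can have $N/2$ terms. We prove that noisy data in a fixed dimension $n$ give far fewer. Let $\ell=\log N/\log\log N$. Suppose that the observations are independent draws from a noisy distribution whose inputs have a bounded density on a cube. Suppose also that the weight of the loss is $N^a$ with $a>-1/2$, and that the denominator of the exponents lies between $(\log N)^2$ and a power of $N$. The following statements then hold with probability tending to one.

For regression with integrable responses of bounded conditional density, every optimal vertex has $\Theta(\ell^n)$ terms. For large $a$, the leading constant is $(1+O(a^{-1/2}))a^n/n!$. For classification in which each label is the likelier one somewhere, the number of terms lies between $\Omega(\ell^n)$ and $O(\ell^{2n})$. In both problems, greedy column generation with a fixed tolerance generates $\Theta(\ell^n)$ columns. The orders of the upper bounds on the number of terms also hold for the 1-norm support vector machine with a Gaussian kernel of fixed width.

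## 1 Introduction

A learned function with few terms is cheap to evaluate and easy to read. The standard support vector machine (SVM) does not produce such functions from noisy data. Steinwart [16] proved that, for universal kernels, atomless inputs and slowly vanishing regularization, the fraction of support vectors is asymptotically at least the Bayes risk. The size of the classifier is therefore linear in the number $N$ of observations.

A common remedy is to penalize the $\ell_1$-norm of the coefficients, as in the 1-norm SVM [13]. Lee, Kim and Jeong [11] applied this penalty to a large dictionary of monomials with fractional exponents. Their method, SSCR, solves the resulting linear program (LP) by column generation. In their experiments, both the number of selected terms and the number of generated columns were very small compared with the dictionary. They gave no bound on either number. The general guarantee for such programs is a solution with at most about $N$ terms [15], which is no better than the guarantee for the SVM.

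This paper determines how sparse these solutions are for noisy data with a bounded input density in fixed dimension. With polynomially bounded tuning parameters, the exact optimum has polylogarithmically many terms. The function that generates the data need not be sparse or smooth, and no incoherence condition is imposed on the dictionary. We also prove a lower bound, for fine exponent grids and penalties that are not too strong. It matches the upper bound in order for regression. For classification, the upper bound on the exact optimum is the square of the lower bound, and we do not close this gap.

Section 2 states the main theorem and compares it with earlier work. Section 3 proves the bounds on the number of terms. Section 4 treats column generation and prediction accuracy, and section 5 lists what remains open.

## 2 An Overview of the Results

### 2.1 The Model

Fix $n\ge1$, $d_{min}\le0<d_{max}$ and $L>0$. For a denominator $T>0$, put

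$$K=\{\mathbf d\in[d_{min},d_{max}]^n:\|\mathbf d\|_1\le L\},\qquad D=\{\mathbf d\in K\setminus\{0\}:T\mathbf d\in\mathbb Z^n\}.$$

Inputs are normalized to lie in $[1,2]^n$, and we write $\mathbf x^{\mathbf d}=\prod_jx_j^{d_j}$. An observation is a pair $(\mathbf x_i,I_i)$, where $I_i$ is the closed interval of values that incur no loss.

- In classification with label $y_i=\pm1$, the interval is $[1,\infty)$ or $(-\infty,-1]$, respectively.
- In regression with response $y_i$, it is $[y_i-\epsilon,y_i+\epsilon]$ for a fixed $\epsilon\ge0$.

For $D'\subseteq D$, the problem $P(D')$ is

$$\text{minimize}\quad\|\mathbf w\|_1+C\sum_{i=1}^N\operatorname{dist}(f(\mathbf x_i),I_i),\qquad f(\mathbf x)=b+\sum_{\mathbf d\in D'}w_{\mathbf d}\mathbf x^{\mathbf d}.\tag{1}$$

The two programs of [11] are the two cases of $P(D)$. The *terms* of $f$ are the elements of $S=\{\mathbf d:w_{\mathbf d}\ne0\}$. Comparison with $f=0$ shows that every optimum satisfies

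$$\|\mathbf w\|_1\le C\sum_i\operatorname{dist}(0,I_i).\tag{2}$$

Observation $i$ is *tight* if $f(\mathbf x_i)$ is an endpoint of $I_i$. An optimum with $k$ terms is *basic* if the vectors $(1,(\mathbf x_i^{\mathbf d})_{\mathbf d\in S})$ of the tight observations span $\mathbb R^{k+1}$. In particular, a basic optimum has more tight observations than terms.

Write (1) as an LP in the positive and negative parts of $\mathbf w$, the slacks, and the free variable $b$. Its polyhedron contains no line, so it has an optimal vertex. Every optimal vertex is basic. Otherwise, some nonzero change of $(b,\mathbf w_S)$ would fix all tight values and could be applied with either sign. By solving $P(S)$, we also see that the support $S$ of any optimum contains the support of a basic optimum.

An optimal dual solution consists of numbers $\psi_i\in[-1,1]$ such that the function

$$z(\mathbf d)=C\sum_i\psi_i\mathbf x_i^{\mathbf d}\quad\text{satisfies}\quad z(0)=0,\qquad|z(\mathbf d)|\le1\quad(\mathbf d\in D').\tag{3}$$

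By complementary slackness, $z(\mathbf d)=\operatorname{sign}w_{\mathbf d}$ on $S$. If observation $i$ is not tight, then $\psi_i$ equals $1$, $-1$ or $0$ according as $f(\mathbf x_i)$ lies below, above or inside $I_i$.

*Column generation with tolerance* $\tau\in(0,1]$ starts from $D'=\emptyset$. It computes a basic optimum and a dual optimum of $P(D')$, adds one $\mathbf d\in D$ with $|z(\mathbf d)|>1+\tau$, and repeats until there is none. It is *greedy* if the added column maximizes $|z|$ over $D$.

### 2.2 The Sparsity Law

We call a distribution of $(\mathbf x,I)$ *noisy* if

$$\theta=\inf_f\Pr[f(\mathbf x)\notin I]>0,$$

where the infimum is over all measurable functions. In classification, $\theta$ is the Bayes risk. We consider two kinds of distributions.

- **Continuous responses.** Here $I=J+\zeta$ for a random interval $J$, and the conditional density of $\zeta$ given $(\mathbf x,J)$ is bounded by a constant. We also require $\mathbb E\operatorname{dist}(0,I)<\infty$. This covers regression with $\zeta=y$. It also covers classification after adding to each margin an independent uniform perturbation of any small fixed width.
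- **Binary labels.** This is unperturbed classification in which each label is strictly more likely than the other on a set of inputs of positive probability.

Put $\ell(\Lambda)=\log\Lambda/\log\log\Lambda$ and $\ell=\ell(N)$. For $a>-1/2$ and $\beta>0$, define

$$\kappa_-=\max_{0<\gamma<a+1/2}\frac{\gamma}{\gamma+1+n\beta}\Big(a+\frac12-\gamma\Big)^n,\qquad\kappa_+=\min_{\gamma>1}\frac{\gamma}{\gamma-1}(a+1+\gamma)^n.$$

**Theorem 1** *Draw $N$ independent observations from a fixed noisy distribution, with continuous responses or binary labels, whose input has a bounded density on $[1,2]^n$. Let $C=N^{a+o(1)}$ with $a>-1/2$, and let $(\log N)^2\le T\le N^\beta$. With probability tending to one as $N\to\infty$, the following hold.*

*(i) Every optimum of $P(D)$ has at least $(\kappa_--o(1))\ell^n/n!$ terms.*

*(ii) For continuous responses, every basic optimum has at most $(\kappa_++o(1))\ell^n/n!$ terms.*

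*(iii) For binary labels, every basic optimum has $O(\ell^{2n})$ terms.*

*(iv) In both cases, greedy column generation with a fixed tolerance generates $\Theta(\ell^n)$ columns and returns a function with $\Theta(\ell^n)$ terms.*

For large $a$, the choice $\gamma=\sqrt a$ shows that $\kappa_\pm=(1+O(a^{-1/2}))a^n$. For continuous responses, the number of terms of a basic optimum is then

$$\big(1+O(a^{-1/2})\big)\,\frac1{n!}\left(\frac{\log C}{\log\log C}\right)^n.$$

The main term depends neither on the distribution nor on the four parameters of $D$.

### 2.3 Motivation and Significance

In fixed dimension, a signomial with bounded exponents and moderate coefficients is close to a polynomial of low degree in $\log\mathbf x$. The existence of sparse *nearly* optimal solutions follows easily. This does not control the exact optimum. Proposition 1 gives data in the plane for which the unique optimum has $N/2$ terms. Theorem 2 shows that moving those inputs at random by $N^{-100}$ leaves only polylogarithmically many.

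The closest earlier results concern the nonparametric maximum likelihood estimator of a Gaussian mixture. Polyanskiy and Wu [14] proved that it has $O(\log N)$ atoms in one dimension under a subgaussian mixing law, and called this *self-regularization*. Han, Shen and Wu [10] recently established self-regularization in all dimensions. Those results concern a smooth likelihood and positive measures. Here the coefficients are signed and the loss is piecewise linear, and our upper bounds count tight observations.

Sparsity bounds for $\ell_1$-penalized quantile regression are known when the true model is sparse and the design satisfies eigenvalue conditions [1]. There are also identities that relate expected model size to degrees of freedom [12, 20]. We know of no earlier polylogarithmic bound for SSCR or the 1-norm SVM.

Column generation for general $\ell_1$ margin problems can need $\Omega(N)$ iterations [17]. For continuous dictionaries, linear convergence is known under nondegeneracy assumptions on the solution [7]. Our bounds at a fixed tolerance hold for every data set.

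Several tools in the proofs are classical. We condition on a small determining subsample, as in sample compression [8], and bound small-ball probabilities by Esseen's method [6]. The use of powers of polynomials in section 4.1 comes from the theory of polynomial meshes [2].

## 3 The Number of Selected Terms

The upper bounds hold for more general dictionaries. Call a family $\mathcal G$ of real functions on $Q=[0,1]^n$ *regular* if, for some $A\ge1$, its members extend to entire functions with

$$|g(\mathbf u)|\le\exp\big(A(1+\|\mathbf u\|)^A\big)\qquad(\mathbf u\in\mathbb C^n).$$

The monomials $\mathbf x^{\mathbf d}$, $\mathbf d\in K$, form a regular family in the coordinates $\mathbf u=\log_2\mathbf x$. This change of coordinates alters densities by a bounded factor. The Gaussian kernels of a fixed width with centers in $Q$ are also regular. Problem (1) and its basic optima are defined in the same way for any finite subfamily of $\mathcal G$.

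Let $e_q$ be the supremum over $g\in\mathcal G$ of the uniform distance on $Q$ from $g$ to the polynomials of degree at most $q$. These polynomials form a space of dimension $M=\binom{n+q}{n}$.

For $\Lambda\ge16$, put $R=4(\log\Lambda)^{1/A}$. Every $g$ is bounded by $\Lambda^{O(1)}$ on a ball of radius $O(R)$. Cauchy's estimate for $t\mapsto g(t\mathbf u)$ therefore gives

$$e_q\le\Lambda^{O(1)}R^{-q},\tag{4}$$

with constants depending only on $n$ and $A$. For monomials, the exponential series gives the sharper bound

$$e_q\le2^LL^{q+1}/(q+1)!.\tag{5}$$

**Lemma 1** *Let $(\mathbf u_i)_{i\in E}$ be at least $M$ points. There are a set $E_0\subseteq E$ of size $M$ and numbers $c_{ij}\in[-1,1]$ such that $p(\mathbf u_i)=\sum_{j\in E_0}c_{ij}p(\mathbf u_j)$ for all $i\in E$ and all $p$ of degree at most $q$.*

**Proof** Among the evaluation functionals at these points, choose a basis of their span with maximal volume. Cramer's rule bounds the coefficients by $1$. Add further indices with zero coefficients if necessary. QED.

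### 3.1 An Upper Bound for Classification

**Theorem 2** *Let $\mathcal G$ be regular. Let $\mathbf u_1,\dots,\mathbf u_N\in Q$ be independent, with densities at most $\rho$, and let $\Lambda\ge\max(16,N,\rho)$. With probability at least $1-1/N$, every basic optimum of the classification problem has $O(\ell(\Lambda)^{2n})$ terms. This holds simultaneously for all labelings, all $C\le\Lambda$ and all finite subfamilies of $\mathcal G$. The constant depends only on $n$ and $A$.*

Call a finite sum $F=b+\sum_gw_gg$ *admissible* if $\|\mathbf w\|_1\le\Lambda^2$ and $\max_Q|F|\ge1$. We first need an estimate of Cartan type.

**Lemma 2** *There is $\eta\ge\Lambda^{-O(\ell(\Lambda))}$ such that every admissible $F$ satisfies $\operatorname{vol}\{\mathbf u\in Q:|F(\mathbf u)|<\eta\}\le\Lambda^{-4}$.*

**Proof** Choose $\mathbf u_0\in Q$ with $|F(\mathbf u_0)|\ge1$. For $\mathbf v\in Q$, put

$$\phi(t)=F(\mathbf u_0+t(\mathbf v-\mathbf u_0))/F(\mathbf u_0).$$

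Then $\phi(0)=1$. The intercept cancels in the numerator of $\phi-1$, so $|\phi|\le H=\Lambda^{O(1)}$ on $|t|\le R$. By Jensen's formula, the number of zeros in $|t|<2$ is at most

$$\nu=\lceil\log H/\log(R/2)\rceil=O(\ell(\Lambda)).$$

Divide $\phi$ by the factor $2(t-c)/(4-\bar ct)$ for each such zero $c$, counted with multiplicity. The quotient $\chi$ has no zero in $|t|<2$. It satisfies $|\chi|\le H$ there, and $|\chi(0)|\ge1$. Harnack's inequality for $\log H-\log|\chi|$ gives $|\chi|\ge H^{-2}$ on $|t|\le1$. On that disc, each removed factor has modulus at least $|t-c|/3$.

Put $\delta=\Lambda^{-4}/(2n\nu)$ and $\eta=H^{-2}(\delta/3)^\nu$. Then $|\phi|\ge\eta$ on $[0,1]$ outside a set of length $2\nu\delta=\Lambda^{-4}/n$. A uniform point of $Q$ can be written as $\mathbf u_0+t(\mathbf v-\mathbf u_0)$, where $\mathbf v\in\partial Q$ and $t$ is independent of $\mathbf v$ with density $nt^{n-1}\le n$. The volume bound follows. QED.

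**Proof of Theorem 2** By (4), there is $q=O(\ell(\Lambda)^2)$ such that every admissible function is within $\eta/(2N)$ of a polynomial of degree at most $q$. We show that every basic optimum has fewer than $4M$ terms. We may assume that $2M\le N$.

For a set $E_0$ of $M$ indices, define

$$Z(E_0)=\Big\{\mathbf u\in Q:|p(\mathbf u)|\le M\max_{j\in E_0}|p(\mathbf u_j)|\text{ for all }p\text{ of degree at most }q\Big\}.$$

This set depends only on the points indexed by $E_0$. Call the sample *bad* if some $Z(E_0)$ has volume at most $\Lambda^{-4}$ and contains $M$ sample points with indices outside $E_0$. Condition on the points of $E_0$, and sum over the two index sets. The probability of a bad sample is at most

$$N^{2M}(\rho\Lambda^{-4})^M\le1/N.$$

Suppose that an admissible $F$ vanishes at $2M$ sample points. By Lemma 1, they all lie in $Z(E_0)$ for a set $E_0$ of $M$ of them. The polynomial that approximates $F$ has absolute value at most $\eta/(2N)$ on $E_0$. Hence $|F|\le(M+1)\eta/(2N)<\eta$ throughout $Z(E_0)$. By Lemma 2, the sample is bad.

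Now consider a sample that is not bad, and a basic optimum $f$ with at least one term. It has tight observations of both labels. Otherwise, the constant $1$ or $-1$ would solve the full-rank system of tight equations, forcing $\mathbf w=0$. Together with (2), this shows that $f-1$ and $f+1$ are admissible. Each vanishes at fewer than $2M$ sample points. Thus $f$ has fewer than $4M$ tight observations, and fewer than $4M$ terms. QED.

Taking $\Lambda=N^{O(1)}$ proves Theorem 1(iii).

### 3.2 An Upper Bound for Regression

With continuous responses, the inputs may be arbitrary.

**Theorem 3** *Fix any points $\mathbf u_i\in Q$ and closed intervals $J_i$. Let $I_i=J_i+\zeta_i$, where the $\zeta_i$ are independent with densities at most $\rho$. Let $B>0$ and $m\ge M=\binom{n+q}{n}$. The probability that some $f=b+\sum_gw_gg$ with $\|\mathbf w\|_1\le B$ has at least $m$ tight observations is at most*

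$$(2N)^m\big(2\rho(M+1)Be_q\big)^{m-M}.\tag{6}$$

**Proof** There are at most $(2N)^m$ ways to choose a set $E$ of $m$ indices and an endpoint $a_i$ of $J_i$ for each $i\in E$. Fix one choice, and take $E_0$ and $c_{ij}$ from Lemma 1. These do not depend on the $\zeta_i$.

Suppose that $f(\mathbf u_i)=a_i+\zeta_i$ for all $i\in E$. Since $f$ is within $Be_q$ of a polynomial of degree at most $q$,

$$\Big|a_i+\zeta_i-\sum_{j\in E_0}c_{ij}(a_j+\zeta_j)\Big|\le(M+1)Be_q\qquad(i\in E\setminus E_0).$$

Given $(\zeta_j)_{j\in E_0}$, these are $m-M$ independent events. Each has probability at most $2\rho(M+1)Be_q$. QED.

**Proof of Theorem 1(ii)** Put $B=CN\log N$. By (2) and Markov's inequality, with probability tending to one, every optimum of every $P(D')$ has $\|\mathbf w\|_1\le B$.

Let $\gamma$ attain the minimum that defines $\kappa_+$, and put $q=\lceil(a+1+\gamma)\ell\rceil$. Then $q!=N^{a+1+\gamma+o(1)}$, so (5) gives

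$$2\rho(M+1)Be_q\le N^{-\gamma+o(1)}.$$

Fix $\delta>0$. Apply Theorem 3, conditionally on all $(\mathbf x_i,J_i)$, with $m=\lceil(1+\delta)\gamma M/(\gamma-1)\rceil$. The bound (6) is at most

$$N^{m-\gamma(m-M)+o(M)}\le N^{-\delta\gamma M+o(M)},$$

which tends to zero. Finally, $M=(1+o(1))q^n/n!$ and $\delta$ is arbitrary. QED.

**Corollary 1** *Consider the 1-norm SVM, that is, problem (1) with Gaussian kernels of a fixed width centered at the inputs. Let $n$ be fixed, let $C\le N^{O(1)}$, and draw the observations independently from a fixed distribution with inputs in $Q$. With probability tending to one, every basic optimum uses $O(\ell^{2n})$ kernels in classification with a bounded input density, and $O(\ell^n)$ kernels for continuous responses.*

**Proof** Theorems 2 and 3 are uniform over the dictionary, so the centers may depend on the data. The first claim is Theorem 2. For the second, take $B=CN\log N$ and $m=2M$ in Theorem 3. By (4), a suitable $q=O(\ell)$ makes (6) at most $1/N$. QED.

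### 3.3 A Lower Bound for Both Problems

Dual feasibility forces the signs $\psi_i$ to be almost orthogonal to every polynomial of low degree. For any one function $f$, this is very unlikely. We show that there are too few sparse candidates for one of them to succeed.

Write $\|p\|$ for the Euclidean norm of the coefficient vector of a polynomial $p$. If $p$ has degree at most $q$, Lagrange interpolation on $\{0,1/q,\dots,1\}^n$ gives $\max_Q|p|\ge e^{-O(q)}\|p\|$. We also use the inequality of Brudnyi and Ganzburg [3]: for measurable $U\subseteq Q$ of positive volume,

$$\max_Q|p|\le(4n/\operatorname{vol}U)^q\sup_U|p|.\tag{7}$$

**Lemma 3** *Let $(\mathbf s_i,\psi_i)$, $i=1,\dots,N'$, be independent copies of $(\mathbf s,\psi)\in Q\times\{-1,0,1\}$. Suppose that $\mathbf s$ has density at most $\rho$ and that $\Pr[\psi\ne0]\ge\theta>0$. Let $V$ be a $j$-dimensional space of polynomials of degree at most $q$ with zero constant term. There is $\lambda\ge e^{-O(q)}$, depending only on $n,q,\rho,\theta$, such that for all $t>0$,*

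$$\Pr\Big[\Big|\sum_i\psi_ip(\mathbf s_i)\Big|\le t\|p\|\text{ for all }p\in V\Big]\le2\Big(\frac{t^2}{\lambda N'}\Big)^{j/2}+2e^{-\lambda N'}.$$

**Proof** Put $\varphi(p)=\mathbb Ee^{\mathrm i\psi p(\mathbf s)}$. We first prove that

$$|\varphi(p)|\le1-\lambda\min(1,\|p\|^2)\qquad(p\in V).\tag{8}$$

Let $p\ne0$. Since $p$ has no constant term, some partial derivative $p'$ has $\|p'\|\ge\|p\|/\sqrt n$. By (7), there is $\mu\ge e^{-O(q)}\|p\|$ such that $|p'|\ge\mu$ outside a set of volume $\theta/(8\rho)$.

Consider a line through $Q$ in the direction of this derivative. On it, the set where $|p'|\ge\mu$ splits into $O(q)$ intervals on which $p'$ is monotone and has constant sign. On each interval, $p$ maps length to a measure with a monotone density $v$, where $v\le1/\mu$ and $\int v\le1$. Extend $v$ by zero. Monotonicity gives

$$\sum_{r\in\mathbb Z}v(y+2\pi r)\le\frac1\mu+\frac1{2\pi}\qquad\text{for all }y.$$

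Integrating over the lines, we obtain for all real $\omega$ and all $\xi>0$

$$\operatorname{vol}\{\mathbf s\in Q:\operatorname{dist}(p(\mathbf s),\omega+2\pi\mathbb Z)\le\xi\}\le\frac{\theta}{8\rho}+O\Big(q\xi\Big(\frac1\mu+1\Big)\Big).$$

Take $\xi=e^{-cq}\min(1,\|p\|)$ with a large constant $c$, so that the right side is at most $\theta/(4\rho)$. Write $\varphi(p)=|\varphi(p)|e^{\mathrm i\omega}$, and apply the estimate to $\omega$ and $-\omega$. With probability at least $\theta/2$, we have $\psi\ne0$ and $\psi p(\mathbf s)-\omega$ is farther than $\xi$ from $2\pi\mathbb Z$. Hence

$$1-|\varphi(p)|=\mathbb E\big[1-\cos(\psi p(\mathbf s)-\omega)\big]\ge\theta\xi^2/6,$$

which proves (8).

Let $W\in V$ represent the functional $p\mapsto\sum_i\psi_ip(\mathbf s_i)$. Let $p$ be an independent centered Gaussian element of $V$ with covariance $t^{-2}$ times the identity. Then

$$\Pr[\|W\|\le t]\le2\,\mathbb Ee^{-\|W\|^2/(2t^2)}=2\,\mathbb E_p\,\varphi(p)^{N'}\le2\,\mathbb E_pe^{-\lambda N'\|p\|^2}+2e^{-\lambda N'}.$$

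The last expectation equals $(1+2\lambda N'/t^2)^{-j/2}$. QED.

**Theorem 4** *Under the hypotheses of Theorem 1, the following holds with probability tending to one. If a problem $P(D')$, $D'\subseteq D$, has a dual optimum with $|z|\le2$ on all of $D$, then each of its basic optima has at least $(\kappa_--o(1))\ell^n/n!$ terms.*

**Proof** Let $\gamma$ attain the maximum that defines $\kappa_-$. Put $q=\lfloor(a+\frac12-\gamma)\ell\rfloor$ and $M=\binom{n+q}{n}$.

*Step 1: test polynomials.* Let $c=\min(1,d_{max},L)$ and $h=\lfloor cT/q\rfloor/T$. Since $T\ge(\log N)^2$, we have $c/(2q)\le h\le c/q$ for large $N$. Define $\mathbf s=\mathbf s(\mathbf x)\in Q$ by

$$s_j=\frac{x_j^h-1}{2^h-1}.$$

The derivative of this map is at least $1/2$ on $[1,2]$. Hence the density of $\mathbf s$ is bounded independently of $N$.

A monomial of degree $r\le q$ in $\mathbf s$ is a combination of the functions $\mathbf x^{\mathbf d}$ with $\mathbf d\in D\cup\{0\}$. Its coefficients have $\ell_1$-norm $(2/(2^h-1))^r\le(3/h)^r$. Thus $|z|\le2$ implies, for every $p$ of degree $r\le q$,

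$$\Big|\sum_{i=1}^N\psi_ip(\mathbf s_i)\Big|\le\frac{2\sqrt M\,(3/h)^r}{C}\,\|p\|.\tag{9}$$

For $r=q$, the factor in front of $\|p\|$ is $t=N^{1/2-\gamma+o(1)}$.

*Step 2: constant classifiers.* For binary labels, a basic optimum without terms is $f=1$ or $f=-1$. Suppose that $f=1$. Then $\psi_i\le y_i$ for all $i$.

Approximate in $L^1$ the indicator of the set where the label $-1$ is more likely. This gives a fixed polynomial $p>0$ on $Q$ with $\mathbb E[y\,p(\log_2\mathbf x)]<0$. As $N\to\infty$, $\mathbf s(\mathbf x)$ tends uniformly to $\log_2\mathbf x$. By the law of large numbers, with probability tending to one,

$$\sum_i\psi_ip(\mathbf s_i)\le\sum_iy_ip(\mathbf s_i)\le-\Omega(N).$$

For this fixed $p$, the right side of (9) is $N^{-a+o(1)}=o(N)$, a contradiction. The case $f=-1$ is symmetric. For binary labels we may therefore assume that there is at least one term.

*Step 3: one candidate.* A basic optimum with $k$ terms is determined by its support $S$, a suitable set $E$ of $k+1$ tight observations, and one endpoint for each of them. Since $|D|=O(T^n)$, the number of such choices is at most

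$$|D|^k(2N)^{k+1}\le N^{(1+n\beta+o(1))(k+1)}.$$

Fix a choice with $k\le M-3$, and condition on the observations in $E$. Discard the choice if its linear system is singular or if the solution does not have support $S$. Otherwise it determines a function $f$.

The other $N'=N-k-1$ observations are independent and identically distributed. Almost surely, none of them is tight. For continuous responses, this is because $\zeta$ has a conditional density. For binary labels, it is because $f$ is analytic and nonconstant, so its level sets have measure zero. Hence, for $i\notin E$, the number $\psi_i$ is determined by $f$ and observation $i$. It is nonzero with probability at least $\theta$.

Let $V$ be the space of polynomials of degree at most $q$ that have zero constant term and vanish at $\mathbf s_i$ for all $i\in E$. Then $\dim V\ge M-k-2$. For $p\in V$, the observations in $E$ contribute nothing to (9). Lemma 3 applies with $\lambda\ge N^{-o(1)}$. The conditional probability that (9) holds is therefore at most

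$$2N^{-(\gamma-o(1))(M-k-2)}+2\exp(-N^{1-o(1)}),$$

uniformly over the choices.

*Step 4: all candidates.* Fix $\delta\in(0,1)$, and sum over all choices with

$$k\le(1-\delta)\frac{\gamma M}{\gamma+1+n\beta}.$$

The first terms add up to at most $N^{-\delta\gamma M+o(M)}$. The second terms add up to at most $N^{O(M)}\exp(-N^{1-o(1)})$. Both tend to zero. Since $M=(1+o(1))q^n/n!$ and $\delta$ is arbitrary, the theorem follows. QED.

Take $D'=D$, and recall that the support of any optimum contains that of a basic optimum. This proves Theorem 1(i).

### 3.4 The Worst Case

The upper bounds on the exact optimum fail without randomness.

**Proposition 1** *Let $n=2$, $d_{min}=-1$, $d_{max}=L=1$ and $C=2$. For every integer $T\ge1$, there are $N=2(T+1)$ labeled points in the interior of $[1,2]^2$ for which $P(D)$ has a unique optimum, and this optimum has $N/2$ terms.*

**Proof** Let $\phi(\mathbf x)=\frac1{T+1}\sum_{j=0}^Tx_1^{1-j/T}x_2^{j/T}$. Choose $1=t_0<\dots<t_T\le1.1$, and put $\mathbf x_i=1.2\,(1,t_i)/\phi(1,t_i)$. Give $\mathbf x_i$ the label $-1$ and $1.5\,\mathbf x_i$ the label $1$. All these points lie in $[1.09,1.98]^2$. The function $f^*=\frac{10}3\phi-5$ has zero loss and objective value $10/3$.

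Let $f$ be any candidate, with total loss $\xi$. Since $\mathbf x_0=(1.2,1.2)$,

$$2-\xi\le f(1.5\,\mathbf x_0)-f(\mathbf x_0)=\sum_{\mathbf d}w_{\mathbf d}\big(1.8^{d_1+d_2}-1.2^{d_1+d_2}\big)\le0.6\|\mathbf w\|_1.$$

Equality in the last step requires $\mathbf w$ to be nonnegative and supported on $d_1+d_2=1$. The objective value is thus at least $10/3+\xi/3$.

An optimum therefore has $\xi=0$ and equality throughout. It follows that $b=-5$ and that $f+5$ is homogeneous of degree one. The constraints $f(\mathbf x_i)\le-1$ and $f(1.5\,\mathbf x_i)\ge1$ now force $f(\mathbf x_i)=-1$. By homogeneity, $f(1,t_i)=f^*(1,t_i)$ for $i=0,\dots,T$. Both $f(1,t)$ and $f^*(1,t)$ are polynomials of degree at most $T$ in $t^{1/T}$. Hence $f=f^*$. QED.

No such example exists for $n=1$, by the zero-counting argument of [14]. Let $\Lambda=\max(16,N,C)$. Every term is a zero of $z^2-1$. This function equals $-1$ at the origin and is bounded by $\Lambda^{O(1)}$ on the disc of radius $L\log\Lambda$. Jensen's formula gives $O(\ell(\Lambda))$ terms for every data set.

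## 4 Performance of SSCR

### 4.1 The Number of Generated Columns

The next theorem is deterministic. Part (a) bounds the number of columns added by any pricing heuristic, including that of [11] when it is run with a tolerance.

**Theorem 5** *Consider any data set with inputs in $[1,2]^n$, and let $\Lambda=\max(16,N,C)$. Run column generation with tolerance $\tau\in(0,1]$. The following hold with constants depending only on $n$, $K$ and $\tau$.*

*(a) For every $T$ and every rule for choosing columns, $O((\log\Lambda)^{n+1})$ columns are added.*

*(b) There is a constant $c_0$ such that, if $T\ge c_0\ell(\Lambda)^2$, the greedy rule adds $O(\ell(\Lambda)^n)$ columns.*

**Proof** Let $\mathbf d_1,\dots,\mathbf d_m$ be the added columns, where we may assume $m\ge2$. Let $z_j$ be the dual function that led to $\mathbf d_j$. By (3),

$$|z_j(\mathbf d_j)|>1+\tau,\qquad|z_j(\mathbf d_i)|\le1\quad(i<j).$$

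Let $p_j$ be the Taylor polynomial of $z_j$ of degree $q$ at the origin. By the estimate that gave (5), a suitable $q=O(\ell(\Lambda))$ ensures $|z_j-p_j|\le\tau/8$ on $K$. The coefficients of $p_j$ have $\ell_1$-norm at most $H=2^n\Lambda^2$.

(a) Put $\sigma=1+\tau/2$ and $r=\lceil\log m/\log\sigma\rceil$. The polynomial $(p_j/(1+\tau/8))^r$ has absolute value at most $1$ at $\mathbf d_1,\dots,\mathbf d_{j-1}$, and at least $\sigma^r$ at $\mathbf d_j$. Its coefficient vector $\mathbf c_j$ has norm at most $H^r$.

Let $\Phi_i$ be the vector of all $M'=\binom{n+rq}{n}$ monomials of degree at most $rq$, evaluated at $\mathbf d_i$. Put

$$G_j=H^{-2r}\,\mathrm{Id}+\sum_{i\le j}\Phi_i\Phi_i^{\mathsf T}.$$

Then $\mathbf c_j^{\mathsf T}G_{j-1}\mathbf c_j\le m\le\sigma^r$. By the Cauchy–Schwarz inequality,

$$\frac{\det G_j}{\det G_{j-1}}=1+\Phi_j^{\mathsf T}G_{j-1}^{-1}\Phi_j\ge\frac{(\mathbf c_j^{\mathsf T}\Phi_j)^2}{\mathbf c_j^{\mathsf T}G_{j-1}\mathbf c_j}\ge\sigma^r.$$

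Multiplying over $j$ and applying Hadamard's inequality, we obtain

$$\sigma^{rm}\le\frac{\det G_m}{\det G_0}\le\big(1+mH^{2r}\max(1,L)^{2rq}\big)^{M'}.$$

Taking logarithms gives $m=O(M'\log\Lambda)=O((\ell(\Lambda)\log m)^n\log\Lambda)$. This implies $\log m=O(\log\log\Lambda)$. Substituting this back proves (a).

(b) The Markov inequality on a convex body [18] bounds the gradient of a polynomial of degree $q$ on $K$ by $O(q^2)$ times its maximum modulus on $K$. Rounding toward zero moves each point of $K$ by at most $\sqrt n/T$ into $D\cup\{0\}$. For large $c_0$, it follows that $\max_K|p_j|\le2\max_{D\cup\{0\}}|p_j|$. Write $v_j=|z_j(\mathbf d_j)|$. The greedy rule then gives $\max_K|p_j|\le3v_j$.

Triangulate $K$. A simplex with vertices $\mathbf a_0,\dots,\mathbf a_n$ is the image of $Q$ under the map

$$\mathbf t\mapsto\mathbf a_0+\sum_{i=1}^nt_1\cdots t_i\,(\mathbf a_i-\mathbf a_{i-1}).$$

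Substitute $t_i=(1+\cos\omega_i)/2$. A polynomial of degree $q$ becomes a trigonometric polynomial of degree at most $q$ in each $\omega_i$. By Bernstein's inequality, each partial derivative is at most $q$ times its maximum modulus.

Divide $[0,\pi]^n$ into cubes of side at most $\tau/(13nq)$. Their images cover $K$ by $O(q^n)$ cells, on each of which every $p_j$ varies by at most $3\tau v_j/13$. If $\mathbf d_i$ and $\mathbf d_j$, with $i<j$, lay in one cell, then

$$\frac{\tau v_j}{2}\le v_j-1\le|z_j(\mathbf d_j)-z_j(\mathbf d_i)|\le\frac{3\tau v_j}{13}+\frac\tau4<\frac{\tau v_j}{2}.$$

Hence each cell contains at most one added column. QED.

**Proof of Theorem 1(iv)** For large $N$ we have $T\ge(\log N)^2\ge c_0\ell(\Lambda)^2$. Theorem 5(b) then bounds the number of columns, and hence of terms, by $O(\ell^n)$. At termination, $|z|\le1+\tau\le2$ on $D$. Theorem 4 gives $\Omega(\ell^n)$ terms, and hence $\Omega(\ell^n)$ columns. QED.

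### 4.2 Exact Termination

The proof of Theorem 1(ii) covers all restricted problems at once. This allows the tolerance to be removed if columns are chosen by random sampling.

We use Clarkson's reweighting algorithm [4] in its general form [9]. Let a value be assigned to each subset of a finite set $D$, with the following three properties.

1. Adding elements never raises the value.
2. If $D'\subseteq D''$ have the same value, then the same elements lower the value when added to either set.
3. Every set has a subset of at most $m$ elements with the same value.

The algorithm then finds a subset with the same value as $D$ in an expected number $O(m\log|D|)$ of rounds. Each round solves a subproblem with $O(m^2)$ elements and tests which elements would lower its value.

**Corollary 2** *Assume the hypotheses of Theorem 1 with continuous responses. With probability tending to one over the data, Clarkson's algorithm solves $P(D)$ exactly using an expected number $O(\ell^n\log N)$ of restricted problems, each with $O(\ell^{2n})$ columns.*

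**Proof** Assign to $D'$ the optimal value of $P(D')$. Property 1 is clear. Property 3 holds with $m=O(\ell^n)$ by the proof of Theorem 1(ii).

As in Step 3 of Theorem 4, almost surely every basic optimum with $k$ terms has exactly $k+1$ tight observations. Their multipliers are determined by the equations $z(0)=0$ and $z(\mathbf d)=\operatorname{sign}w_{\mathbf d}$, $\mathbf d\in S$. Thus each $P(D')$ has a unique dual optimum, and a column lowers the value exactly when $|z(\mathbf d)|>1$. If $D'\subseteq D''$ have the same value, the dual optimum for $D''$ is also optimal for $D'$. This gives property 2. QED.

### 4.3 Prediction Accuracy

A standard argument shows that the small number of terms does not prevent consistency.

**Proposition 2** *Draw the observations independently from any fixed classification distribution on $[1,2]^n$. Suppose that $T\to\infty$, $CN\to\infty$ and $C\le N^{O(1)}$. Then the misclassification probability of the sign of an optimum of $P(D)$ tends in probability to the Bayes risk.*

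**Proof** Clipping $f$ to $[-1,1]$ preserves its sign and does not increase its hinge loss. By (2), the clipped function is constant unless $|b|\le2^LCN+1$. By (5), the remaining functions lie within $1/N$ of a ball of radius $N^{O(1)}$ in a space of dimension $O(\ell^n)$. The clipped functions therefore have a uniform $2/N$-net of size $\exp(O(\ell^n\log N))$. Hoeffding's inequality shows that their empirical hinge risks converge uniformly to their expectations.

Differentiation in $\mathbf d$ at an interior point $\mathbf d_0$ of $K$ shows that the closed span of $\{\mathbf x^{\mathbf d}:\mathbf d\in K\}$ contains $\mathbf x^{\mathbf d_0}$ times every polynomial in $\log\mathbf x$. This span thus contains all continuous functions. So some fixed signomial $f_0$ with exponents in $K$ has hinge risk arbitrarily close to the infimum over measurable functions.

Round the exponents of $f_0$ to $D\cup\{0\}$. The rounding error tends to zero, and so does the penalty divided by $CN$. Comparison of objective values shows that the excess hinge risk of the clipped optimum tends to zero in probability. The excess misclassification probability is at most the excess hinge risk [19]. QED.

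## 5 Concluding Remarks

Under the hypotheses of Theorem 1, the size of an SSCR model is governed by $(\log N/\log\log N)^n$. This is the exact order for the optimum with continuous responses, and for greedy column generation with a fixed tolerance in both problems. The upper bounds also show that, for bounded input densities in fixed dimension, the Gaussian 1-norm SVM escapes the linear growth that Steinwart proved for the standard SVM.

Three questions remain. First, for unperturbed binary labels and $n\ge2$, we have only placed the size of the exact optimum between $\ell^n$ and $\ell^{2n}$. The loss comes from Lemma 2, which allows the classifier to be extremely flat along a margin surface. We expect the lower bound to be the truth. Second, $\kappa_-$ and $\kappa_+$ agree only asymptotically as $a\to\infty$, and the constant for fixed $a$ may depend on the distribution. Third, Theorem 5 requires a positive tolerance, and Corollary 2 changes the pricing rule. It would be useful to bound exact termination for the greedy rule, which is also the rule of LPBoost [5].

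Our bounds treat $n$ as fixed, so they are not numerical predictions for the data sets of [11]. They also count columns and do not address the cost of pricing one when $n$ grows.
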